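\documentclass[conference,a4paper]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\Lint}{L^{\circ}}
\newcommand{\content}{\mathcal{C}}

\begin{document}

\title{A Short Consistency Proof for the Logarithmic
Decomposition of a Finite Outcome Space}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
On a finite outcome space, Shannon entropy can be written as a signed
measure in two ways. Yeung's \textit{$I$-measure} weights sets of
variables, while the \textit{logarithmic decomposition} of Down and
Mediano weights sets of outcomes. Down and Mediano's main theorem says
that the two agree on every region of an $I$-diagram. We give a proof
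consisting of one chain of four equalities and a minimal-counterexample
step. We send each set of outcomes to the set of variables which vary on
it, and observe that both measures then have the same cumulative sums,
namely conditional entropies of the outcome itself. The proof uses only
the definitions, and treats all regions for any finite number of
variables at once. The existence and uniqueness of the $I$-measure on a
finite outcome space are not assumed, and follow from the same chain.
\end{abstract}

\section{Introduction}
\IEEEPARstart{T}{he} entropies of random variables $X_1,\ldots,X_r$ can
be laid out on a Venn diagram in which unions represent joint variables.
The work of Hu \cite{hu} and Yeung \cite{yeung} makes this picture exact
by placing a signed measure, the \textbf{$I$-measure}, on the diagram.

What do the regions of such a diagram contain? For a finite outcome
space, Down and Mediano \cite{dm} answered with the \textbf{logarithmic
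decomposition}, which they developed further in \cite{dm2,dm3}. A
variable is represented by the sets of outcomes on which it is not
constant, and each set is weighted by a M\"obius inversion of entropy
loss. Their main result \cite[Theorem~15]{dm} is that the weights in any
region add up to its $I$-measure.

Their proof builds up from the individual variables. A partition law for
the loss is proved by induction on pairwise merges, and this settles the
case of one variable. The measure is then extended to formal sums of
atoms in order to treat two variables, and the general case is referred
to a further induction. A second route comes from Li \cite{li}, who uses
a Poisson process to build a finitely additive measure for general
probability spaces. He shows that it recovers both the logarithmic atoms
and the joint entropies \cite[Propositions~8--12]{li}, after which the
result follows from Yeung's uniqueness theorem.

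In this work we compare the two measures on the part of the diagram
lying \textit{outside} a group of variables. There each measure gives,
straight from its definition, the uncertainty left in the outcome once
that group has been observed. Since these parts form a triangular
system, nothing more has to be checked. We need no merging argument, no
formal sums, no separate cases for one and two variables, no induction
on $r$ and no auxiliary process. Nor do we quote Yeung's theorem, which
becomes a corollary.

Our contribution is this arrangement of the proof, and its ingredients
have precedents. Both \cite{dm} and \cite{li} use the fact that a
variable misses exactly the atoms lying inside one of its events. The
third of our four equalities is the partition law
\cite[Lemma~22]{dm}, which we obtain by summing the definition of the
loss. The reading of loss as conditional entropy appears in \cite{bfl};
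see also \cite[Proposition~13]{li}. That joining variables unites their
sets of distinctions was used by Ellerman \cite{ellerman} and by Li.
Finally, recovering a function from its cumulative sums is the basic
principle of M\"obius inversion, and comparing two inversions along a
map is in the spirit of Rota's theorem on Galois connections
\cite{rota}, used for instance in \cite{jr} to relate coarse and fine
interactions.

\section{Two Spaces for Information}
Throughout, $\Omega$ is a finite set with a probability measure $P$, and
outcomes of probability zero are allowed. A random variable $Y$ is any
function on $\Omega$. Its nonempty level sets, which we call its
\textbf{events}, form a partition $Q_Y$ of $\Omega$. We write $W$ for
the \textbf{outcome variable} $W(\omega)=\omega$.

We fix variables $X_1,\ldots,X_r$ and put $[r]=\{1,\ldots,r\}$. For
$J\subseteq[r]$ we write $X_J=(X_j)_{j\in J}$, so that $X_\varnothing$
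is constant. We do not require $X_{[r]}$ to determine the outcome.

\begin{definition}
A \textbf{cell} of the $I$-diagram is a nonempty set $T\subseteq[r]$,
standing for the piece of the diagram which lies in just the circles
indexed by $T$. The $i$th circle is $\tilde X_i=\{T: i\in T\}$. A
\textbf{region} is any set of cells, or equivalently any set built from
the circles by unions, intersections and differences.
\end{definition}

\begin{definition}[Down and Mediano]
The \textbf{complex} $\Delta(\Omega)$ consists of the nonempty subsets
$S\subseteq\Omega$, which we call \textbf{atoms}. (In \cite{dm} the atom
$S$ is written $B^\circ(S)$ and drawn as an open simplex.) The
\textbf{content} $\content(Y)$ of a variable is the set of atoms on
which $Y$ is not constant. The content $\content(R)$ of a region is
obtained by replacing each $\tilde X_i$ with $\content(X_i)$ in an
expression for $R$, as spelled out in \cite[Theorem~4]{dm3}.
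\end{definition}

A single map connects the two spaces.

\begin{definition}
The \textbf{type} of an atom $S$ is
\begin{equation}
\tau(S)=\{i\in[r]: X_i \text{ is not constant on } S\}.
\end{equation}
\end{definition}

\begin{remark}
We have $\content(X_i)=\tau^{-1}(\tilde X_i)$, and preimages respect
unions, intersections and differences. Hence
\begin{equation}
\label{eq:content}
\content(R)=\tau^{-1}(R)
\end{equation}
for every region $R$, whichever expression for $R$ is chosen.
\end{remark}

\begin{example}
\label{ex:xor}
Let $\Omega=\{0,1\}^2$, let $X_1$ and $X_2$ be the coordinates, and let
$X_3$ be their sum modulo $2$. Two distinct outcomes agree in exactly
one of the three variables, and each of the cells $\{1,2\}$, $\{1,3\}$,
$\{2,3\}$ receives two of the six edges. The four triangles and the
tetrahedron have type $\{1,2,3\}$. The vertices have empty type and lie
outside every circle.
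\end{example}

\section{The two signed measures}
With both spaces in place, we now recall their measures. For
$A\subseteq\Omega$ put $h(A)=-P(A)\log P(A)$, where $0\log0=0$. The
entropy of a variable is then $H(Y)=\sum_{A\in Q_Y}h(A)$.

\begin{definition}[Down and Mediano]
The \textbf{total loss} of a nonempty set $A\subseteq\Omega$ is the drop
in entropy when its outcomes are merged:
\begin{equation}
\label{eq:loss}
L(A)=\Bigl(\,\sum_{\omega\in A}h(\{\omega\})\Bigr)-h(A).
\end{equation}
The \textbf{interior loss} $\Lint$ is defined on atoms, by recursion on
their size, through
\begin{equation}
\label{eq:interior}
\sum_{\varnothing\neq S\subseteq A}\Lint(S)=L(A)
\qquad(\varnothing\neq A\subseteq\Omega).
\end{equation}
It is extended to sets of atoms by addition.
\end{definition}

\begin{definition}[Yeung]
An \textbf{$I$-measure} for $X_1,\ldots,X_r$ assigns a real number $I_T$
to each cell, and $I(R)=\sum_{T\in R}I_T$ to each region, in such a way
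that
\begin{equation}
\label{eq:yeung}
I\Bigl(\,\bigcup_{j\in J}\tilde X_j\Bigr)=H(X_J)
\qquad(J\subseteq[r]).
\end{equation}
\end{definition}

Yeung showed that there is exactly one such assignment \cite{yeung}. We
will recover this in corollary~\ref{cor:yeung}.

\section{Consistency of the measures}

\subsection{Regions of the $I$-diagram}
We can now state the main theorem of \cite{dm}. Its proof, and those of
the two corollaries, are in the appendix.

\begin{theorem}[Down and Mediano]
\label{thm:main}
Let $X_1,\ldots,X_r$ be random variables on a finite probability space,
and let $I$ be an $I$-measure for them. Then every region $R$ satisfies
\begin{equation}
I(R)=\sum_{S\in\content(R)}\Lint(S).
\end{equation}
\end{theorem}

The idea is to draw the diagram inside a frame of total measure $H(W)$.
Removing the circles indexed by $J$ leaves measure $H(W)-H(X_J)$. In the
complex, the same removal leaves one closed simplex for each event of
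$X_J$, and closed simplices are precisely the sets whose measure
equation~\eqref{eq:interior} prescribes. In this way we never have to
evaluate an intersection of circles, or an individual atom.

\begin{example}
Give the outcomes in example~\ref{ex:xor} equal probability, and take
logarithms to base $2$. Each edge has interior loss $\frac12$, so the
cell $\{1,2\}$ receives $1=I(X_1;X_2|X_3)$. Each triangle has interior
loss $\frac34\log3-\frac32$, and the tetrahedron has $5-3\log3$. The
central cell therefore receives
\[
4\bigl(\tfrac34\log3-\tfrac32\bigr)+5-3\log3=-1=I(X_1;X_2;X_3).
\]
\end{example}

The computation which proves the theorem also constructs the
$I$-measure.

\begin{corollary}[Hu, Yeung]
\label{cor:yeung}
Random variables $X_1,\ldots,X_r$ on a finite probability space have
exactly one $I$-measure.
\end{corollary}

\subsection{Co-information and other entropies}
The $I$-measure is sometimes specified cell by cell, through the
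\textbf{conditional co-information}
\begin{equation}
\label{eq:coinfo}
I(Z_1;\ldots;Z_k|Y)=-\sum_{J\subseteq[k]}(-1)^{|J|}H(Y,Z_J).
\end{equation}
For $k=1$ this is conditional entropy, and for $k=2$ it is conditional
mutual information. We record the theorem in this form as well.

\begin{corollary}
\label{cor:coinfo}
For $k\geq1$ and random variables $Z_1,\ldots,Z_k,Y$ on a finite
probability space,
\[
I(Z_1;\ldots;Z_k|Y)=
\Lint\Bigl(\,\bigcap_{i=1}^k\content(Z_i)\setminus\content(Y)\Bigr).
\]
\end{corollary}

\begin{remark}
The proofs use no property of $h$ except $h(\Omega)=0$. They therefore
apply unchanged to $H(Y)=\sum_{A\in Q_Y}h(A)$ for any real set function
$h$ on the finite set $\Omega$ with $h(\Omega)=0$. For example, if
$h(A)=P(A)-P(A)^2$, then \eqref{eq:interior} is solved by giving the
edge $\{\omega,\omega'\}$ weight $2P(\omega)P(\omega')$ and all other
atoms weight zero. This is Ellerman's logical entropy \cite{ellerman}.
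At the level of cells, information diagrams are known in much greater
generality \cite{lang}.
\end{remark}

\section{Conclusion}
In this paper we reproved that, on a finite outcome space, the
logarithmic decomposition agrees with the $I$-measure on every region.
Once the outcome is treated as a variable and the atoms are sorted by
type, the two measures are seen to invert the same conditional
entropies. The $I$-measure is thus the image of the interior loss under
the type map, restricted to the inside of the circles.

The proof also shows that consistency depends only on entropy being a
sum over events. The particular form of Shannon entropy enters in other
results of \cite{dm}, such as the alternating signs of the atoms, which
we have neither used nor treated here.

\appendices
\section*{Proofs of the results}

\subsection*{Proof of theorem \ref{thm:main}}
\begin{proof}
For $T\subseteq[r]$, let $\nu_T$ be the sum of $\Lint(S)$ over the atoms
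of type $T$. Put $I_\varnothing=H(W)-H(X_{[r]})$, so that by
\eqref{eq:yeung} the numbers $I_T$, $T\subseteq[r]$, add up to $H(W)$.

Fix $K\subseteq[r]$ and let $Y=X_{[r]\setminus K}$. An atom has type
contained in $K$ exactly when $Y$ is constant on it, that is, when it
lies in one of the disjoint events of $Y$. Hence
\begin{equation}
\label{eq:chain}
\begin{split}
\sum_{T\subseteq K}\nu_T
&=\sum_{A\in Q_Y}\ \sum_{\varnothing\neq S\subseteq A}\Lint(S)
\overset{\eqref{eq:interior}}{=}\sum_{A\in Q_Y}L(A)\\
&\overset{\eqref{eq:loss}}{=}H(W)-H(Y)
\overset{\eqref{eq:yeung}}{=}\sum_{T\subseteq K}I_T .
\end{split}
\end{equation}
The last step holds because the sets $T\not\subseteq K$ make up the
region $\bigcup_{j\notin K}\tilde X_j$, whose measure is $H(Y)$.

A minimal $K$ with $\nu_K\neq I_K$ would contradict \eqref{eq:chain}.
So $\nu_T=I_T$ for all $T$, and by \eqref{eq:content} the theorem
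follows on summing over $T\in R$.
\end{proof}

\subsection*{Proof of corollary \ref{cor:yeung}}
\begin{proof}
Theorem~\ref{thm:main} gives uniqueness. For existence, note that the
first three equalities in \eqref{eq:chain} do not involve $I$.
Subtracting their case $K=[r]\setminus J$ from their case $K=[r]$ gives
$\sum_{T\cap J\neq\varnothing}\nu_T=H(X_J)$, since
$H(X_\varnothing)=h(\Omega)=0$. So the numbers $\nu_T$,
$T\neq\varnothing$, satisfy \eqref{eq:yeung}.
\end{proof}

\subsection*{Proof of corollary \ref{cor:coinfo}}
\begin{proof}
Let $e_V(S)$ be $1$ if the variable $V$ is constant on the atom $S$, and
$0$ otherwise. The first three equalities in \eqref{eq:chain}, with
$r=1$, $X_1=V$ and $K=\varnothing$, give
$\sum_S e_V(S)\Lint(S)=H(W)-H(V)$. The set to be measured has indicator
\[
e_Y\prod_{i=1}^k(1-e_{Z_i})
=\sum_{J\subseteq[k]}(-1)^{|J|}e_{(Y,Z_J)} .
\]
Summing against $\Lint$, the terms $H(W)$ cancel because $k\geq1$, and
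the right-hand side of \eqref{eq:coinfo} remains.
\end{proof}

\end{document}
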